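\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbf{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cov}{\operatorname{Cov}}

\begin{document}

\title{Dependence among the large eigenvalue limits of irreducible multicolor urn models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Basak and Dasgupta split the fluctuations of an irreducible urn into three asymptotically independent classes. We show that for a balanced urn with integer ball counts the third class, that of eigenvalues with real part above $1/2$, never splits further: any two of its almost sure limits, taken along eigenvectors with algebraic entries, are dependent. The proof uses transcendental number theory. In the opposite direction, we construct irreducible urns with real entries in which the mixed moments of two such limits factorize up to any prescribed order.
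\end{abstract}

{\bf Keywords and Phrases:} Urn models, Martingale limits, Independence, Transcendence, Gamma function.

{\bf 2020 Subject classification:} Primary: 60F15; Secondary: 60G42, 11J81, 11J91.

\section{Introduction}

Let $\R$ be an irreducible $d\times d$ stochastic matrix. An urn starts with one ball of a given color, and the column vector $\W_n$ records its contents after $n$ trials. At the next trial color $i$ is drawn with probability $W_{n,i}/(n+1)$, and row $i$ of $\R$ is added to the urn. Call an eigenvalue $\lambda$ of $\R$ {\em large} if $1/2<\re\lambda<1$. If $\xi_1,\xi_2$ are right eigenvectors with large eigenvalues $\lambda_1,\lambda_2$, then the limits
\begin{equation}\label{Z}
Z_j=\lim_{n\to\infty} n^{-\lambda_j}\,\W_n'\xi_j,\qquad j=1,2,
\end{equation}
exist almost surely and in every $L^p$, and are not identically zero (see the appendix). We ask whether $Z_1$ and $Z_2$ can be independent.

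The question comes from Basak and Dasgupta \cite{BD}, who show that the limits belonging to $\re\lambda<1/2$, $\re\lambda=1/2$ and $\re\lambda>1/2$ form three independent classes. The first two classes are Gaussian, so covariances decide whether they split further. For the third class they compute a covariance and conclude that there is dependence in general. That covariance can vanish, however, for instance by symmetry. Gu\'erin, Laulin and Raschel \cite[Section 3]{GLR} treat one such case, the multidimensional elephant random walk, and show that the coordinates of its limit are uncorrelated but dependent. This is the closest earlier result we know. For general urns the large limits are studied by Janson \cite{J}, their joint moments by Pouyanne \cite{P}, and their densities by Mailler \cite{M}. We know of no earlier result that excludes independence for a general class of matrices.

Put
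\[
C(k,l)=\cov\big(|Z_1|^{2k},|Z_2|^{2l}\big).
\]

\begin{theorem}\label{t1}
Suppose that $\R$, $\xi_1$ and $\xi_2$ have algebraic entries. The large eigenvalues $\lambda_1,\lambda_2$ may be complex and may coincide. Then $|Z_1|$ and $|Z_2|$ are not independent. More precisely:

{\rm (i)} If $\re\lambda_1$ and $\re\lambda_2$ are rational, then $C(1,1)\neq0$.

{\rm (ii)} If one of them, say $\re\lambda_1$, is irrational, then only $O(\log^2T)$ integers $k\in[1,T]$ satisfy $C(k,1)=0$.
\end{theorem}

Every eigenspace of an algebraic matrix contains a nonzero algebraic vector. Hence the hypothesis on $\xi_j$ is no restriction when $\lambda_j$ is simple, and the limit vectors of two whole large eigenspaces are always dependent. Likewise a Jordan basis can be chosen algebraic, and each Jordan block contains an eigenvector. With such a basis, no two blocks in the third class of \cite[Theorem 5.1]{BD} have independent limits.

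One might expect a correlation inequality behind theorem \ref{t1}. The next result shows that no condition on a fixed number of moments can detect the dependence in all urns.

\begin{theorem}\label{t2}
Let $1/2<\lambda_1\le\lambda_2<1$ and $N\ge1$. There are a stochastic matrix with $(2N+1)^2$ colors and strictly positive entries, real eigenvectors $\xi_1,\xi_2$ with eigenvalues $\lambda_1,\lambda_2$, and a color for the initial ball, such that
\begin{equation}\label{fact}
E\,Z_1^kZ_2^l=E\,Z_1^k\;E\,Z_2^l\qquad(0\le k,l\le 2N+1).
\end{equation}
If $\lambda_1<\lambda_2$, both eigenvalues can be taken simple. If $\lambda_1,\lambda_2$ are rational, then there are also such matrices and eigenvectors with rational entries for which, in place of (\ref{fact}), the ratios $EZ_1^{2k}Z_2^{2l}/(EZ_1^{2k}EZ_2^{2l})$, $k,l\le N$, are as close to $1$ as we please.
\end{theorem}

For two simple rational eigenvalues, then, the squares $Z_1^2$ and $Z_2^2$ can be uncorrelated, but only if $\R$ has a transcendental entry. The arithmetic is easiest to see when $\lambda_1=\lambda_2=3/4$ and all data are rational. In that case $EZ_1^2Z_2^2/(EZ_1^2EZ_2^2)$ is a rational multiple of $\Gamma(5/2)^2/\Gamma(4)=3\pi/32$, so it cannot equal $1$. We do not decide whether full independence is possible when $\R$ or the eigenvectors are not algebraic.

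Sections 2 and 3 prove the two theorems. Section 4 allows other initial compositions and removal of balls. Its theorem \ref{t3} covers every irreducible balanced tenable urn with integer ball counts.

\section{Proof of theorem 1.1}

We write $m$ for the initial total mass, so that color $i$ is drawn with probability $W_{n,i}/(m+n)$. At present $m=1$, but this is used only in the proof of (i) in section 2.3. Put
\[
a=2\re\lambda_1,\qquad b=2\re\lambda_2,
\]
so that $1<a,b<2$. By the {\em data} we mean $a$, $b$ and the entries of $\R,\W_0,\xi_j,\bar\xi_j$. They lie in a number field $K\subset\mathbb C$, of degree $\kappa$ say.

Let $h$ be the absolute logarithmic Weil height. For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. We use the following standard facts \cite[Chapters 3 and 4]{Wa}.
\begin{itemize}
\item[(H1)] $h(\alpha\beta^{\pm1})\le h(\alpha)+h(\beta)$. For nonzero $P\in\mathbb Z[x_1,\dots,x_r]$,
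\[
h(P(\alpha_1,\dots,\alpha_r))\le\log\|P\|+\sum_i(\deg_{x_i}P)\,h(\alpha_i).
\]
\item[(H2)] If $0\ne\alpha\in K$, every conjugate of $\alpha$ has modulus between $e^{-\kappa h(\alpha)}$ and $e^{\kappa h(\alpha)}$. Also $q\alpha$ is an algebraic integer for some positive integer $q\le e^{\kappa h(\alpha)}$.
\item[(H3)] (Siegel's lemma.) A system of $n$ homogeneous linear equations in $2n$ unknowns, with integer coefficients bounded by $H\ge1$, has a nonzero integer solution bounded by $2nH$.
\end{itemize}

\subsection{Reduction to the gamma function}

For $k+l\ge1$ define $\mu_{kl}$ by
\begin{equation}\label{mu}
E|Z_1|^{2k}|Z_2|^{2l}=\frac{\Gamma(m)}{\Gamma(m+ka+lb)}\,\mu_{kl}.
\end{equation}
This form of the moments and the operator $\Phi$ below are due to Pouyanne \cite{P}. We rederive a formula for $\mu_{kl}$ because we need to bound its height.

{\bf Step A:} Let $N=2k+2l$, $\rho=ka+lb$ and
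\[
f(w)=(w'\xi_1)^k(w'\bar\xi_1)^k(w'\xi_2)^l(w'\bar\xi_2)^l.
\]
Write $R_i$ for row $i$ of $\R$, as a column. The operator
\[
\Phi p(w)=\sum_i w_i\{p(w+R_i)-p(w)\}
\]
preserves the space of polynomials of degree at most $N$, which has dimension $s\le(N+1)^d$. Conditioning on one trial at a time gives
\[
Ef(\W_n)=\Big[\prod_{j=0}^{n-1}\Big(I+\frac{\Phi}{m+j}\Big)f\Big](\W_0).
\]
With $(x)_n=x(x+1)\cdots(x+n-1)$, the binomial series now gives
\[
\sum_{n\ge0}\frac{(m)_n}{n!}\,Ef(\W_n)\,t^n=\big[(1-t)^{-mI-\Phi}f\big](\W_0),\qquad 0\le t<1.
\]
By (\ref{mu}) and the $L^p$ convergence in (\ref{Z}), the coefficient of $t^n$ on the left is $(\mu_{kl}+o(1))(m+\rho)_n/n!$. So the left side multiplied by $(1-t)^{m+\rho}$ tends to $\mu_{kl}$ as $t\uparrow1$. Setting $1-t=e^{-\tau}$ we get
\begin{equation}\label{semi}
\big[e^{\tau(\Phi-\rho I)}f\big](\W_0)\longrightarrow\mu_{kl}\qquad(\tau\to\infty).
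\end{equation}

{\bf Step B:} Let $\psi(z)$ be the Laplace transform in $\tau$ of the left side of (\ref{semi}). It is analytic for $\re z>0$, and $z\psi(z)\to\mu_{kl}$ as $z\downarrow0$. For large $z$, and hence identically, $\psi=P_1/P_2$, where
\[
P_1(z)=\big[\operatorname{adj}((z+\rho)I-\Phi)\,f\big](\W_0),\qquad P_2(z)=\det((z+\rho)I-\Phi).
\]
Therefore $\mu_{kl}$ is either zero or the quotient of the lowest nonzero coefficients of $P_1$ and $P_2$.

Work in the basis of monomials. The entries of $\rho I-\Phi$, the coefficients of $f$, and the values of the monomials at $\W_0$ are integer polynomials in the data, of degree at most $N$ and norm $e^{O(N)}$. A coefficient of $P_1$ or $P_2$ is a signed sum of $e^{O(s\log s)}$ products, each of at most $s+1$ of these quantities. By (H1) its height is $O(sN+s\log s)$. Thus
\begin{equation}\label{height}
\mu_{kl}\in K,\qquad h(\mu_{kl})=O\big((k+l)^{d+1}\big).
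\end{equation}

{\bf Step C:} Neither $Z_1$ nor $Z_2$ vanishes identically, so $\mu_{k0}$ and $\mu_{0l}$ are positive. By (\ref{mu}), for $k,l\ge1$ we have $C(k,l)=0$ if and only if
\begin{equation}\label{key}
\frac{\Gamma(m)\,\Gamma(m+ka+lb)}{\Gamma(m+ka)\,\Gamma(m+lb)}=\frac{\mu_{kl}}{\mu_{k0}\,\mu_{0l}}.
\end{equation}
The right side is algebraic. When $a$ is irrational we cannot prove that any single value of the left side is transcendental. It is enough to show that few of these values are elements of $K$ of moderate height.

\subsection{The counting estimate}

The following lemma adapts Schneider's solution of Hilbert's seventh problem \cite{S1}. The functional equation of $\Gamma$ takes the place of the addition formula of the exponential. For related counts of algebraic points on the graph of $\Gamma$, see Besson \cite{B}.

\begin{lemma}\label{count}
Let $m,a,b$ be positive real elements of a number field $K$, with $a\notin\mathbb Q$ and $b\notin\mathbb Z$. Let $c>0$ and $g(z)=c\,\Gamma(z+b)/\Gamma(z)$. As $L\to\infty$, the number of integers $k\in[1,L]$ such that
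\[
g(m+ka)\in K\quad\text{and}\quad h(g(m+ka))\le L
\]
is $O(\log^2L)$.
\end{lemma}

{\bf Proof.} We may assume that $L$ is an integer. Put
\[
D=\lceil C_0\log L\rceil,\qquad D_0=2\kappa DL,
\]
where $C_0$ is a large constant. All implied constants below depend only on $K,m,a,b,c$, and not on $C_0$. Take $L$ so large that $D_0\le L^2$. We suppose that there is a set $\mathcal K$ of $D^2$ integers with the stated properties, and derive a contradiction.

For $k\in\mathcal K$ and integers $j\ge0$ put $z_{kj}=m+ka+j$. These points are distinct because $a$ is irrational. Since
\[
g(z_{kj})=g(z_{k0})\prod_{i=0}^{j-1}\frac{z_{ki}+b}{z_{ki}},
\]
all the values $g(z_{kj})$ lie in $K$. For $L\le M\le L^2$ and $j\le M$, (H1) gives
\begin{equation}\label{hz}
h(z_{kj})=O(\log L),\qquad h(g(z_{kj}))=O(M\log L).
\end{equation}

{\bf Step 1:} We find a nonzero $P\in\mathbb Z[x,y]$, with $\deg_xP<D_0$ and $\deg_yP<D$, such that
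\begin{equation}\label{van}
P(z_{kj},g(z_{kj}))=0\qquad(k\in\mathcal K,\ 0\le j<M)
\end{equation}
holds for $M=L$. There are $2\kappa D^2L$ unknown coefficients. Clear the denominators in each equation by (H2), and expand in a fixed integral basis of $K$. This gives $\kappa D^2L$ equations with integer coefficients. The coordinates of an algebraic integer in this basis are bounded by a constant times the largest modulus of its conjugates. So by (\ref{hz}) and (H2) the coefficients are at most $e^{O(DL\log L)}$. By (H3) there is a solution with
\begin{equation}\label{normP}
\log\|P\|=O(DL\log L).
\end{equation}

{\bf Step 2:} Write $P=\sum_{i=0}^{\delta}p_i(x)y^i$ with $p_\delta\neq0$. The function
\begin{equation}\label{F}
F(z)=\frac{P(z,g(z))}{\Gamma(z+b)^{\delta}}=\sum_{i=0}^{\delta}\frac{c^i\,p_i(z)}{\Gamma(z)^i\,\Gamma(z+b)^{\delta-i}}
\end{equation}
is entire. Suppose that (\ref{van}) holds for some integer $M\in[L,L^2]$, and put $r=(m+a+b+1)M$. The standard bound $|1/\Gamma(z)|\le e^{O(|z|\log|z|)}$ for $|z|\ge2$, together with (\ref{normP}), gives $|F|\le e^{O(DM\log L)}$ on the circle $|z|=5r$.

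The $D^2M$ zeros of $F$ supplied by (\ref{van}) lie in $|z|\le r$. Each factor $z-z_{kj}$ has modulus at most $2r$ in this disc and at least $4r$ on the circle. The maximum principle applied to $F(z)/\prod(z-z_{kj})$ therefore gives
\begin{equation}\label{small}
|F(z)|\le 2^{-D^2M}\,e^{O(DM\log L)}\qquad(|z|\le r).
\end{equation}

{\bf Step 3:} For $k\in\mathcal K$ let $\theta=P(z_{kM},g(z_{kM}))\in K$. Since $z_{kM}\le r$, (\ref{F}) and (\ref{small}) show that $|\theta|\le2^{-D^2M}e^{O(DM\log L)}$. On the other hand $h(\theta)=O(DM\log L)$ by (H1), (\ref{hz}) and (\ref{normP}). If $\theta\ne0$, then (H2) gives $|\theta|\ge e^{-O(DM\log L)}$. As $D\ge C_0\log L$, the two bounds are incompatible when $C_0$ is large. Hence $\theta=0$, and (\ref{van}) holds for $M+1$. By induction, (\ref{van}) and (\ref{small}) hold for $M=L^2$.

{\bf Step 4:} Let $u=\deg p_\delta<L^2$. The $u$-th finite difference of $p_\delta$ is $u!$ times a nonzero integer. So there is an integer $n\in[0,u]$ with
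\[
|p_\delta(-b-n)|\ge u!/2^u\ge1/2.
\]
At $z=-b-n$ the function $1/\Gamma(z+b)$ vanishes, so only the term $i=\delta$ of (\ref{F}) remains. Moreover
\[
\frac1{|\Gamma(-b-n)|}=\frac{\Gamma(1+b+n)\,|\sin\pi b|}{\pi}
\]
is bounded below by a positive constant, because $b\notin\mathbb Z$. Thus $|F(-b-n)|\ge e^{-O(D)}$. For $M=L^2$ we have $b+n\le r$, so this contradicts (\ref{small}) when $C_0$ is large. \hfill$\Box$

\subsection{End of the proof}

For (ii), take $c=\Gamma(m)/\Gamma(m+b)$. If $k\le T$ and $C(k,1)=0$, then (\ref{key}) and (\ref{height}) show that $g(m+ka)$ is an element of $K$ of height $O(T^{d+1})$. Lemma \ref{count}, with $L$ a large multiple of $T^{d+1}$, gives (ii).

For (i) we use the following fact about the beta function $B(u,v)=\Gamma(u)\Gamma(v)/\Gamma(u+v)$.
\begin{itemize}
\item[(B1)] If $u,v$ are positive rationals and neither is an integer, then $B(u,v)$ is transcendental.
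\end{itemize}
For $u+v\notin\mathbb Z$ this is a theorem of Schneider \cite{S2}. For $u+v\in\mathbb Z$ the reflection formula makes $B(u,v)$ a nonzero algebraic multiple of $\pi$.

With $m=k=l=1$, the left side of (\ref{key}) equals $(a+b)/(ab\,B(a,b))$. Since $a,b\in(1,2)$ are rational, it is transcendental. The right side is algebraic, so $C(1,1)\ne0$. \hfill$\Box$

\section{Proof of theorem 1.2}

Let $S$ be a finite symmetric set of reals containing $0$, and take $S\times S$ as the set of colors. Let $\nu$ be a probability on $S\times S$ that is invariant under a change of sign of either coordinate. Define the row of $\R$ belonging to $(x,y)$ as
\begin{equation}\label{row}
\lambda_1\delta_{(x,y)}+(\lambda_2-\lambda_1)\delta_{(0,y)}+(1-\lambda_2)\nu .
\end{equation}
Then $\xi_1(x,y)=x$ and $\xi_2(x,y)=y$ are eigenvectors with eigenvalues $\lambda_1$ and $\lambda_2$. The initial ball has color $(0,0)$. We shall find two sources of correlation with opposite signs, and then choose $\nu$ so that they cancel.

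\subsection{Two correlation inequalities}

We use a two-coordinate version of the cluster representation of the elephant random walk (see K\"ursten \cite{K}). Let $(U_i,V_i)$ be i.i.d.\ with law $\nu$. To generate the color drawn at trial $n+1$, pick $t$ uniformly from $\{0,\dots,n\}$. If $t=0$, the color is $(0,0)$. Otherwise:
\begin{itemize}
\item with probability $\lambda_1$, copy both coordinates of trial $t$;
\item with probability $\lambda_2-\lambda_1$, copy its second coordinate and set the first to $0$;
\item with probability $1-\lambda_2$, use $(U_{n+1},V_{n+1})$ and give both coordinates the label $n+1$.
\end{itemize}
A copied coordinate keeps its label, if it has one. Let $\alpha_i(n)$ and $\beta_i(n)$ count the trials up to time $n$ whose first, respectively second, coordinate has label $i$. Put $A_i=\lambda_1n^{-\lambda_1}\alpha_i(n)$ and $B_i=\lambda_2n^{-\lambda_2}\beta_i(n)$. Then
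\begin{equation}\label{rep}
n^{-\lambda_1}\W_n'\xi_1=\sum_iA_iU_i,\qquad n^{-\lambda_2}\W_n'\xi_2=\sum_iB_iV_i.
\end{equation}
The counts are independent of the $(U_i,V_i)$, and their law does not depend on $S$ or $\nu$.

We claim that for all nondecreasing functions $\varphi,\psi$,
\begin{equation}\label{corr}
\cov\big(\varphi(\alpha_i(n)),\psi(\beta_j(n))\big)\quad\text{is }\le0\text{ if }i\ne j,\quad\text{and is }\ge0\text{ if }i=j.
\end{equation}
This is trivial for $n=0$. For the induction step, condition on the labels up to time $n$. The count $\alpha_i$ increases by one with probability $\lambda_1\alpha_i(n)/(n+1)$, except that when $i=n+1$ the probability is $(1-\lambda_2)n/(n+1)$. So the conditional mean of $\varphi(\alpha_i(n+1))$ is a function of $\alpha_i(n)$ alone. Its value at $x$ lies between $\varphi(x)$ and $\varphi(x+1)$, so it is nondecreasing. The same holds for $\psi(\beta_j(n+1))$. By induction, the covariance of the two conditional means has the required sign.

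Whenever the first coordinate of a trial has label $i$, so does the second. Hence the events that $\alpha_i$ and $\beta_j$ increase are disjoint if $i\ne j$ and nested if $i=j$. So the conditional covariance also has the required sign, and (\ref{corr}) follows.

We also note that $E\alpha_2(2)>0$ and $E\alpha_2(n+1)=(1+\frac{\lambda_1}{n+1})E\alpha_2(n)$ for $n\ge2$. Thus $EA_2$ has a positive limit, and similarly so does $EB_2$.

\subsection{The covariances in terms of $\nu$}

Let $\nu_{kl}=EU_1^{2k}V_1^{2l}$. Expand $E(\sum A_iU_i)^{2k}(\sum B_iV_i)^{2l}$, and partition the $2k+2l$ factors of each term according to their index $i$. By the symmetry of $\nu$, a partition contributes only if each of its blocks $p=1,\dots,r$ has an even number $2k_p$ of factors of the first kind and an even number $2l_p$ of the second kind. Its contribution is then
\[
\Big(E\sum_{i_1,\dots,i_r\text{ distinct}}\ \prod_{p}A_{i_p}^{2k_p}B_{i_p}^{2l_p}\Big)\prod_p\nu_{k_pl_p}.
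\]
The coefficients in parentheses are nonnegative and do not involve $\nu$. They are bounded in $n$. Indeed, for $\nu$ uniform on $\{-1,1\}^2$ their sum is a mixed moment of the variables (\ref{rep}), which converges by the appendix. Fix a subsequence of $n$ along which all the coefficients with $k,l\le N$ converge. Passing to the limit, we obtain for $1\le k,l\le N$
\begin{equation}\label{Ckl}
C(k,l)=\gamma_{kl}\,\nu_{kl}-\eta_{kl}\,\nu_{k0}\nu_{0l}+\Delta_{kl},
\end{equation}
where
\[
\gamma_{kl}=\lim\sum_iEA_i^{2k}B_i^{2l},\qquad
\eta_{kl}=\lim\Big(\sum_{i,j}EA_i^{2k}\,EB_j^{2l}-\sum_{i\ne j}EA_i^{2k}B_j^{2l}\Big).
\]
By (\ref{corr}) and Jensen's inequality, both $\gamma_{kl}$ and $\eta_{kl}$ are at least $\lim(EA_2)^{2k}(EB_2)^{2l}$, which is positive.

The remainder $\Delta_{kl}$ is a linear combination, with coefficients free of $\nu$, of products $\prod_p\nu_{k_pl_p}$ with $\sum k_p=k$ and $\sum l_p=l$. In each product at least two of the $k_p$, or at least two of the $l_p$, are positive. Hence each product satisfies
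\begin{equation}\label{gap}
\sum_p(k_p^2+l_p^2)\le k^2+l^2-2.
\end{equation}

\subsection{Choice of $\nu$}

Let $t=(t_{kl})_{1\le k,l\le N}$ range over the box
\[
\mathcal B=\prod_{k,l}\Big[\frac{\eta_{kl}}{2\gamma_{kl}},\frac{2\eta_{kl}}{\gamma_{kl}}\Big],
\]
and put $t_{k0}=t_{0l}=1$ for $0\le k,l\le N$. For a large integer $Q$ we construct $\nu$ with
\begin{equation}\label{mom}
\nu_{kl}=t_{kl}\,Q^{k^2+l^2}\qquad(0\le k,l\le N).
\end{equation}
Let $s_0=0$, $s_i=Q^i$ for $1\le i\le N$, and $S=\{\pm s_i: 0\le i\le N\}$. Divide the mass $p_{ij}Q^{-i^2-j^2}$ equally among the points $(\pm s_i,\pm s_j)$. Then (\ref{mom}) reads
\[
\sum_{i,j=0}^NG_{ki}G_{lj}\,p_{ij}=t_{kl},\qquad\text{where }G_{k0}=1_{\{k=0\}}\text{ and }G_{ki}=Q^{-(k-i)^2}\text{ for }i\ge1.
\]
The matrix $G$ tends to the identity as $Q\to\infty$. So for large $Q$ and every $t\in\mathcal B$ the system has a unique solution, which is continuous in $t$ and has all $p_{ij}>0$. Since $\nu_{00}=1$, the measure $\nu$ is a probability. It charges all $(2N+1)^2$ colors, so $\R$ has strictly positive entries.

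By (\ref{Ckl}), (\ref{gap}) and (\ref{mom}), uniformly on $\mathcal B$,
\[
Q^{-k^2-l^2}C(k,l)=\gamma_{kl}t_{kl}-\eta_{kl}+O(Q^{-2}).
\]
Fix $Q$ so large that each $C(k,l)$ is negative on the face of $\mathcal B$ where $t_{kl}$ is least and positive on the opposite face. By the Poincar\'e--Miranda theorem, these $N^2$ continuous functions of $t$ have a common zero in $\mathcal B$. This gives (\ref{fact}) when both exponents are even. If one exponent is odd, both sides vanish, because the law of the urn is invariant under the two changes of sign.

Now let $\lambda_1<\lambda_2$. Let $V$ be the span of $\mathbf1,\xi_1,\xi_2$, and let $\Pi$ be the orthogonal projection onto $V^\perp$. For small $\varepsilon>0$ and all $t\in\mathcal B$, the matrix $\R+\varepsilon\Pi$ is strictly positive and stochastic. It agrees with $\R$ on $V$ and commutes with the changes of sign. The map $f(x,y)\mapsto f(0,y)$ is idempotent, so by (\ref{row}) the eigenvalues of $\R$ on the quotient by $V$ lie in $\{\lambda_1,\lambda_2\}$. The perturbation adds $\varepsilon$ to each of them. Thus $\lambda_1$ and $\lambda_2$ are simple eigenvalues of $\R+\varepsilon\Pi$ when $\varepsilon<\lambda_2-\lambda_1$. By the appendix, $C(k,l)$ is continuous in $(t,\varepsilon)$. The strict signs on the faces of $\mathcal B$ therefore persist for small $\varepsilon$, and there is again a common zero.

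Finally, if $\lambda_1,\lambda_2$ are rational, choose $\varepsilon$ rational (zero if $\lambda_1=\lambda_2$) and take rational $t\in\mathcal B$ near the common zero. The matrix is then rational, and the last assertion follows by continuity. \hfill$\Box$

\section{General case}

We now let $\W_0$ be any nonrandom nonnegative vector with total mass $m>0$. The matrix $\R$ is irreducible, has row sums $1$ and has nonnegative entries off the diagonal. Its diagonal entries may be negative, provided the urn is {\em tenable}, that is, $\W_n\ge0$ almost surely for all $n$. Assume that $\R$, $\W_0$, $\xi_1$, $\xi_2$ have algebraic entries and that $m$ is rational. Sections 2.1 and 2.2 and the proof of (ii) apply without change.

It remains to treat rational $a$ and $b$. For this we use the theorem of Wolfart and W\"ustholz \cite[Satz 4]{WW} that all linear relations, with algebraic coefficients, between beta values at rational points come from the Deligne--Koblitz--Ogus relations. We need only the following case, which says that a beta value of the first kind is never an algebraic multiple of one of the second kind.
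\begin{itemize}
\item[(B2)] If $u_1,v_1,u_2,v_2\in(0,1)$ are rational and $u_1+v_1<1<u_2+v_2$, then $B(u_1,v_1)/B(u_2,v_2)$ is transcendental.
\end{itemize}

Let $q,r\ge2$ be the denominators of $a,b$ in lowest terms, and put $u=1/q$, $v=1/r$. Suppose that $C(k,l)=0$ for all $1\le k<q$ and $1\le l<r$. For rational $x>0$, let $[x]$ be the class of $\Gamma(x)$ in the multiplicative group of positive reals modulo positive algebraic numbers. It depends only on $x$ modulo $1$, so it extends periodically to $\mathbb Q$. Modulo $1$, the numbers $ka$ with $0\le k<q$ run through all multiples of $u$, and similarly for $lb$ and $v$. Hence (\ref{key}) gives
\[
[m+iu+jv]\,[m]=[m+iu]\,[m+jv]\qquad(i,j\in\mathbb Z).
\]
Let $H=m+u\mathbb Z+v\mathbb Z$. Applying this identity at $(i,j)$, $(i+1,j)$, $(i,j+1)$ and $(i+1,j+1)$ shows that
\begin{equation}\label{mixed}
\frac{\Gamma(x)\,\Gamma(x+u+v)}{\Gamma(x+u)\,\Gamma(x+v)}=\frac{B(x,u)}{B(x+v,u)}\quad\text{is algebraic for every positive }x\in H.
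\end{equation}

If $H$ contains an integer, it contains $1$, and (\ref{mixed}) at $x=1$ contradicts (B1). Suppose that $H$ contains no integer. The interval $(1-u-v,\,1-\max(u,v)]$ has length $\min(u,v)$, so it contains some $x\in H$. Then $x>0$, because $u+v\le1$. Since $1\notin H$, we have
\[
x+u<1,\qquad x+v<1,\qquad x+u+v>1.
\]
Now (\ref{mixed}) contradicts (B2). We have proved the following.

\begin{theorem}\label{t3}
Consider an irreducible tenable urn as above, in which $\R$ and $\W_0$ have algebraic entries and the initial mass $m$ is rational. Let $\xi_1,\xi_2$ be eigenvectors with algebraic entries and large eigenvalues $\lambda_1,\lambda_2$. Then $|Z_1|$ and $|Z_2|$ are not independent.

{\bf 1. Rational real parts:} If $2\re\lambda_1$ and $2\re\lambda_2$ are rational, with denominators $q$ and $r$ in lowest terms, then $C(k,l)\neq0$ for some $1\le k<q$ and $1\le l<r$.

{\bf 2. An irrational real part:} If $\re\lambda_1$ is irrational, then $C(k,1)\ne0$ for all but $O(\log^2T)$ of the integers $k\in[1,T]$.
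\end{theorem}

An irreducible tenable urn with integer ball counts, whose total grows by the same positive number at every trial, takes this form once all counts are divided by that number. In particular the theorem applies to cyclic urns and to the urns of multiway search trees and B-trees.

\section{Appendix}

We prove the facts about (\ref{Z}) used above, in the setting of section 4 but with no arithmetic hypothesis. They are standard. Let $\R\xi=\lambda\xi$ with $\xi\ne0$ and $\lambda$ large, and put
\[
c_n=\prod_{j=0}^{n-1}\Big(1+\frac{\lambda}{m+j}\Big)\sim\frac{\Gamma(m)}{\Gamma(m+\lambda)}\,n^{\lambda},\qquad M_n=\frac{\W_n'\xi}{c_n}.
\]
For $m=1$ this is the normalization of \cite{BD}, which changes the limit (\ref{Z}) only by a constant factor. If color $i$ is drawn at trial $n+1$, then
\[
M_{n+1}-M_n=\frac{\lambda}{c_{n+1}}\Big(\xi(i)-\frac{\W_n'\xi}{m+n}\Big).
\]
So $M_n$ is a martingale whose increments are at most $2|\lambda|\max_i|\xi(i)|/|c_{n+1}|$ in modulus. These bounds are square summable. By Burkholder's inequality, $M_n$ converges almost surely and in every $L^p$, $p<\infty$. This does not use irreducibility.

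The rate of convergence in $L^p$ depends only on $p,m,\lambda$ and $\max_i|\xi(i)|$. Moments at a fixed time are polynomials in the entries of $\R$. Hence the mixed moments of the limits are continuous in $\R$ as long as the eigenvalues and eigenvectors concerned stay fixed, as they do in section 3.3.

Finally, suppose that the limit of $M_n$ is zero almost surely. Then $M_n=0$ almost surely for every $n$. Drawing color $i$ adds $\lambda\xi(i)$ to $\W_n'\xi$, so $\xi(i)=0$ for every color that can be drawn. In an irreducible urn every color can be drawn, and this contradicts $\xi\neq0$.

\begin{thebibliography}{99}

\bibitem{BD} G. K. Basak and A. Dasgupta, Central limit theorems for a class of irreducible multicolor urn models, arXiv preprint, July 2005.

\bibitem{B} E. Besson, Points rationnels de la fonction Gamma d'Euler, arXiv:1212.4738.

\bibitem{GLR} H. Gu\'erin, L. Laulin and K. Raschel, A fixed-point equation approach for the superdiffusive elephant random walk, arXiv:2308.14630.

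\bibitem{J} S. Janson, Functional limit theorems for multitype branching processes and generalized P\'olya urns, {\em Stochastic Process. Appl.} 110 (2004), 177--245.

\bibitem{K} R. K\"ursten, Random recursive trees and the elephant random walk, {\em Phys. Rev. E} 93 (2016), 032111.

\bibitem{M} C. Mailler, Balanced multicolour P\'olya urns via smoothing systems analysis, arXiv:1407.2879.

\bibitem{P} N. Pouyanne, An algebraic approach to P\'olya processes, {\em Ann. Inst. H. Poincar\'e Probab. Statist.} 44 (2008), 293--323.

\bibitem{S1} Th. Schneider, Transzendenzuntersuchungen periodischer Funktionen I, {\em J. Reine Angew. Math.} 172 (1934), 65--69.

\bibitem{S2} Th. Schneider, Zur Theorie der Abelschen Funktionen und Integrale, {\em J. Reine Angew. Math.} 183 (1941), 110--128.

\bibitem{Wa} M. Waldschmidt, {\em Diophantine Approximation on Linear Algebraic Groups}, Springer, 2000.

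\bibitem{WW} J. Wolfart and G. W\"ustholz, Der \"Uberlagerungsradius gewisser algebraischer Kurven und die Werte der Betafunktion an rationalen Stellen, {\em Math. Ann.} 273 (1985), 1--15.

\end{thebibliography}

\end{document}
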